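\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{The Vertex Sample Complexity of Free Energy\\ Has a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain, Koehler and Mossel showed that the free energy of an Ising model with
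interactions of size $O(1/n)$ can be estimated from a constant number of random
vertices. Their theorem says nothing about spin glasses, or about other models
whose interaction matrix has Frobenius norm of order $\sqrt n$. What does a
vanishing fraction of the vertices reveal about the free energy of such a model?

We answer this in terms of the spectral width $\gamma$ of the interaction matrix,
with no assumption of density, sparsity or randomness. For $\gamma<1$, the number
of vertices needed for additive error $\epsilon n$ is
$n^{1-\Theta(1/\log(1/\epsilon))}$, and we determine the constant in the exponent
within a factor of two. For $\gamma=1$, it is $n^{1-\tilde\Theta(\sqrt\epsilon)}$.
For $\gamma>1$, no sublinear sample gives a consistent estimate. The least error
attainable with $o(n)$ vertices is then exactly half the excess free energy of the
Curie--Weiss model at inverse temperature $\gamma$.

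One estimator gives all three upper bounds. Its analysis rests on a sharp
inequality: among models of width at most one, the critical Curie--Weiss model
departs furthest from its tangent line when it is cooled. The lower bounds for
$\gamma\le1$ hide the ranks of random projections from the sample.
\end{abstract}

\section{Introduction}

How much of a graphical model must be inspected in order to approximate its
partition function? We study this question for the \emph{Ising model}, the
distribution on $\{\pm1\}^n$ given by
\[
P[X=x]=\frac1{Z(J)}\exp\Big(\frac12x^TJx\Big),
\]
where $J$ is real and symmetric with zero diagonal. We wish to estimate the
\emph{free energy} $\F=\F(J):=\log Z(J)$ within $\epsilon n$. All that we see is
the submatrix $J_Q$ on a uniformly random set $Q$ of $q$ vertices.

Jain, Koehler and Mossel \cite{JKM}, building on \cite{AFKK}, analyzed the
estimate $\frac nq\F(\frac nqJ_Q)$. (They omit the factor $\frac12$ above.) They
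proved that $q=\tilde O(\epsilon^{-8})$ suffices when the entries of $J$ are
$O(1/n)$. At zero temperature, the optimal size is now known to be
$\Theta(\epsilon^{-2})$; see Bei and Wu \cite{BW} and Bender and Krauthgamer
\cite{BK}. These results belong to the mean-field regime $\|J\|_F^2=o(n)$. Even the
sharp bound of \cite{BW} gives an error of order $n\|J\|_F/\sqrt q$, which is
vacuous when $\|J\|_F^2\asymp n$ and $q=o(n)$.

Beyond the mean-field regime, the usual measure of interaction strength is spectral.

\begin{defn}
The \emph{width} $w(J)$ is the least $\gamma$ such that $J$ is the off-diagonal
part of a symmetric matrix $A$ with $0\preceq A\preceq\gamma I$.
\end{defn}

The diagonal is left free because it does not affect $P$. Writing $\|\cdot\|$ for
the operator norm, we have $\|J\|\le w(J)\le\lambda_{\max}(J)-\lambda_{\min}(J)$.
The width of a disjoint union is the largest width of its parts.

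For algorithms that read all of $J$, width one is a known threshold. Glauber
dynamics mixes rapidly below it \cite{BB,EKZ,AJKPV} and in polynomial time at it
\cite{CCYZ}, while approximating $Z$ is hard above it \cite{Kun,GKK,GSV}. See also
\cite{MR} on the free energy under a spectral condition. We know of no earlier
work on estimating the free energy of this class from a vertex sample.

\subsection{The vertex sample complexity: main results}

An \emph{estimator} $\hat\F$ is any function of $(Q,J_Q)$, possibly randomized. It
may depend on $n$ and $\gamma$. For $1\le q\le n$, put
\[
R_n(\gamma,q):=\inf_{\hat\F}\ \sup_{w(J)\le\gamma}\ \frac1n\,\E|\hat\F-\F(J)|.
\]
This is nonincreasing in $q$. The \emph{vertex sample complexity}
$q_n(\gamma,\epsilon)$ is the least $q$ with $R_n(\gamma,q)\le\epsilon$. With $H$
the binary entropy in nats, let
\[
\Lambda(m):=\log2-H\Big(\frac{1+m}2\Big)=\sum_{j\ge1}\frac{m^{2j}}{2j(2j-1)},
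\qquad
\Phi(\gamma):=\max_{|m|\le1}\Big[\frac{\gamma m^2}2-\Lambda(m)\Big].
\]
The Curie--Weiss model $J_{ij}=\gamma/n$ has $\F/n\to\log2+\Phi(\gamma)$
\cite{Ellis}. The function $\Phi$ is continuous and vanishes for $\gamma\le1$. For
$\gamma>1$, the series shows that $0<\Phi(\gamma)\le\frac34(\gamma-1)^2$.

\begin{theorem}\label{thm:main}
Write $q_n(\gamma,\epsilon)=n^{1-c}$. The following hold for
$n\ge n_0(\gamma,\epsilon)$, where in the first two parts $\epsilon$ is
sufficiently small in terms of $\gamma$.
\begin{enumerate}
\item If $0<\gamma<1$, then, with $o(1)$ tending to zero as $\epsilon\to0$,
\[
(1-o(1))\frac{\log(1/\gamma)}{\log(1/\epsilon)}\le c\le
(2+o(1))\frac{\log(1/\gamma)}{\log(1/\epsilon)}.
\]
\item If $\gamma=1$, then, for an absolute constant $C$,
\[
\frac{\sqrt\epsilon}{C\log(1/\epsilon)}\le c\le C\sqrt\epsilon.
\]
\item If $\gamma>1$, then $q_n(\gamma,\epsilon)=\Theta(n)$ for each
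$\epsilon<\Phi(\gamma)/2$, and $q_n(\gamma,\epsilon)\le n^{1-\Omega(1)}$ for each
$\epsilon>\Phi(\gamma)/2$.
\end{enumerate}
\end{theorem}

All three upper bounds come from one non-asymptotic estimate.

\begin{theorem}\label{thm:upper}
Let $k\ge2$ be an integer, and let $0<\rho<1$ with $\rho\le\gamma$. For all
$1\le q\le n$,
\[
R_n(\gamma,q)\le\frac12\Phi\Big(\frac\gamma\rho\Big)
+\frac{\gamma k\rho^k}{(1-\rho)^2}
+\frac{11\gamma}{\sqrt n}\Big(\frac{11000\,n}q\Big)^{k/2}.
\]
\end{theorem}

For fixed $k$, the estimator is an explicit polynomial of degree at most $k$ in the
sampled entries. The two lower bounds hold for all estimators, whatever their
running time.

\begin{theorem}\label{thm:lower}
Fix $0<\gamma\le1$ and an integer $k\ge2$. If $q\le n^{1-1/k}$, then
\[
\liminf_{n\to\infty}R_n(\gamma,q)\ge
\max\Big\{\frac{\gamma^{2k}}{101k^3},\ \frac{\gamma^{3k}}{340k^2}\Big\}.
\]
\end{theorem}

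\begin{theorem}\label{thm:hidden}
For every $\gamma>1$ and $\eta>0$ there is $a>0$ such that $q\le an$ implies
$\liminf_nR_n(\gamma,q)\ge\Phi(\gamma)/2-\eta$.
\end{theorem}

\begin{remark}
We do not close the factor of two in part~1 of Theorem~\ref{thm:main}, or the
logarithmic gap in part~2. Our upper bounds use the absence of an external field.
\end{remark}

\subsection{Examples}

\begin{example}[Spin glasses]
Let $J_{ij}=\pm\beta/\sqrt n$ with independent uniform signs, so that
$w(J)\le4\beta+o(1)$ with high probability. Choosing the sampled spins greedily
shows that $\frac nq\F(\frac nqJ_Q)$ has expectation
$\Omega(\beta n\sqrt{n/q})$ for $q\ge2$. The rescaled sample therefore fails
whenever $q=o(n)$. Theorem~\ref{thm:upper} gives a consistent estimate for
$\beta<1/4$. It also applies to every deterministic choice of signs of width at
most one. For instance, it covers symmetric conference matrices up to $\beta=1/2$.
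\end{example}

\begin{example}[One percent of the vertices]
Take $q=\lceil n/100\rceil$, and let $k$ be a small multiple of $\log n$. For
$\gamma<1$, the choice $\rho=\gamma$ gives error $n^{-\Omega(1)}$ per vertex. For
$\gamma=1$, the choice $\rho=1-5\log k/k$ gives error
$O((\log\log n/\log n)^2)$ per vertex.
\end{example}

\subsection{The tangent line approximation to the free energy}

In \cite{JKM}, the structural input is a bound on the error of the mean-field
approximation. For us that error can be of order $n$. We instead heat the model
until its width is below one, and return along the tangent line. The next
inequality, which may be of independent interest, gives the cost of doing so.

\begin{theorem}\label{thm:tangent}
If $w(J)\le1$ and $\lambda\ge1$, then
\[
0\le\F(\lambda J)-\F(J)-(\lambda-1)\frac{d}{dt}\F(tJ)\Big|_{t=1}\le n\Phi(\lambda).
\]
\end{theorem}

For every $\lambda$, the right side is attained up to $o(n)$ by $J_{ij}=1/n$.

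\subsection{Connection to functional estimation}

A standard way to estimate a nonsmooth functional is to approximate it by a
polynomial and estimate that polynomial without bias. Matching lower bounds come
from priors with equal moments. This method goes back to \cite{LNS}. It gave the
optimal rates for entropy estimation \cite{JVHW,WY}, and Klusowski and Wu
\cite{KW} used graphs with matching subgraph counts to prove lower bounds for
vertex sampling. Nearly linear sample sizes also arise when spectral moments are
estimated by counting cycles \cite{KV}. We follow this general plan. The link with
entropy is quite direct: at width one, our hard instances have a free energy with
a singularity of type $\alpha\log\alpha$, where $\alpha$ is the relative rank of a
projection.

\subsection{Overview of the techniques}

Below width one we truncate the Taylor series of $\log Z$, as in Barvinok's
interpolation method \cite{Bar}. This needs a zero-free region, which we derive in
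Section~\ref{sec:prelim} with zero-preserving differential operators in the
tradition of Lieb and Sokal \cite{LS}. That region is only a tool here, and we
claim no priority for it. The $j$th Taylor coefficient is a sum over sets of at
most $j$ vertices, but it has large cancellations, so its variance under sampling
cannot be bounded term by term. In Section~\ref{sec:coeff} we bound the variance
at constant sampling rates and then extrapolate in the rate.

Theorem~\ref{thm:tangent} is proved in the Hubbard--Stratonovich representation,
which is log-concave up to width one \cite{BB}. We differentiate the
Pr\'ekopa--Leindler inequality, a device of Bobkov and Ledoux \cite{BL}, and are
left with a scalar inequality whose best constant is $\Phi(\lambda)$.

For Theorem~\ref{thm:lower} we take disjoint unions of random projections of
various relative ranks $\alpha$. Ordinarily the size of the entries would reveal
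$\alpha$. We prevent this by making the dimension proportional to
$\alpha(1-\alpha)$. What $k$ vertices see is then, to any order of accuracy, a
rational function of $\alpha$. Its poles are useless for uniform approximation, so
the estimator can do no better than a polynomial of degree $2k-2$.

For Theorem~\ref{thm:hidden} we hide a Curie--Weiss model under a weak spin glass
and use the second moment computation for spiked matrices \cite{MRZ}. Kunisky
\cite{Kun} used a planted vector in a similar way to give evidence of
computational hardness.

\section{Preliminaries}\label{sec:prelim}

For any complex symmetric $n\times n$ matrix $M$, let $Z(M)=\sum_xe^{x^TMx/2}$.
Where they are defined, let
\[
f(M)=\log\big(2^{-n}Z(M)\big),\qquad
\Sigma(M)=\frac1{Z(M)}\sum_xxx^Te^{x^TMx/2}.
\]
Thus $\F(J)=n\log2+f(J)$. Adding a diagonal matrix $D$ to $M$ adds $\frac12\tr D$
to $f$. For real matrices, $f$ is additive over disjoint unions, and
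\begin{equation}\label{eq:lip}
|f(M)-f(M')|\le\tfrac n2\|M-M'\|.
\end{equation}

\begin{lemma}\label{lem:zero}
Let $M$ be complex symmetric. If $\|M\|<1/2$, then $Z(M)\ne0$. If $\|M\|\le1/4$,
then $\|\Sigma(M)\|\le76$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the convex set of complex symmetric $K$ with $\re K\succ0$.
For a bounded measurable function $u$ on $\R^n$, the integral
$\cL_u(K)=\int e^{-y^TKy}u(y)\,dy$ is holomorphic on $\mathcal H$. For
$v\in\R^n$, let $\partial_v$ be the derivative in the direction $vv^T$. Call $u$
\emph{good} if $\cL_u$ has no zeros in $\mathcal H$ and
$\psi_v:=-\partial_v\cL_u/\cL_u$ has nonnegative real part for every $v\in\R^n$.
The function $u=1$ is good, with $\psi_v=\frac12v^TK^{-1}v$.

Suppose that $u$ is good and $a\in\R^n$. We claim that
$\tilde u=(1+(a\cdot y)^2)e^{-(a\cdot y)^2}u$ is good. With $K'=K+aa^T$,
\[
\cL_{\tilde u}(K)=\cL_u(K')\big(1+\psi_a(K')\big)\ne0,\qquad
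\tilde\psi_v(K)=\psi_v(K')-\frac{\partial_a\psi_v(K')}{1+\psi_a(K')},
\]
where we used $\partial_v\psi_a=\partial_a\psi_v$. The function
$s\mapsto\psi_v(K+saa^T)$ has nonnegative real part on $\re s>0$. The
Schwarz--Pick lemma at $s=1$ gives $|\partial_a\psi_v(K')|\le\re\psi_v(K')$. Since
$|1+\psi_a|\ge1$, the claim follows.

With $a_j=2/((2j-1)\pi)$ we have $\sum_ja_j^2=1/2$ and
\[
e^{-t^2/2}\cosh t=\prod_{j\ge1}(1+a_j^2t^2)e^{-a_j^2t^2}.
\]
So $u(y)=\prod_ie^{-y_i^2/2}\cosh y_i$ is a pointwise limit of good functions with
values in $[0,1]$. Their integrals converge locally uniformly on $\mathcal H$, and
$\cL_u(I)>0$. By Hurwitz's theorem, $u$ is good.

Now let $\|M\|<1/2$, $A=\frac12I+M$ and $K=\frac12(A^{-1}-I)$. For a nonzero
complex vector $z$,
\[
2\re\,(Az)^*K(Az)=\tfrac14|z|^2-|Mz|^2>0,
\]
so $K\in\mathcal H$. Expanding $\prod_i\cosh y_i=2^{-n}\sum_xe^{x\cdot y}$ and
evaluating the Gaussian integrals gives
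\[
\cL_u(K)=2^{-n}e^{n/4}Z(M)\int e^{-y^TA^{-1}y/2}dy,\qquad
\psi_v(K)=v^T\big(A+A\Sigma(M)A\big)v.
\]
In particular $Z(M)\ne0$.

Finally, let $\|M\|\le1/4$ and $|v|=1$. Replacing $M$ by $2sM$ makes $\psi_v$ a
holomorphic function on $|s|<1$ with nonnegative real part and value $3/4$ at
$s=0$. Its modulus at $s=1/2$ is therefore at most $9/4$. Treating real and
imaginary parts separately, we get $\|A+A\Sigma A\|\le9/2$. As $\|A^{-1}\|\le4$,
it follows that $\|\Sigma\|\le16\cdot\frac92+4=76$.
\end{proof}

From now on, $f$ on the ball $\|M\|<1/2$ denotes the holomorphic branch with
$f(0)=0$. For $S\subseteq[n]$, let $J^S$ be $J$ with all rows and columns outside
$S$ set to zero.

\begin{lemma}\label{lem:taylor}
Let $w(J)\le1$. Then $f(tJ)=\sum_{j\ge2}c_j(J)t^j$ for $-1<t<1$. Moreover, for all
$S\subseteq[n]$ and $i\notin S$,
\[
|c_j(J)|\le n/2,\qquad |c_j(J^{S\cup\{i\}})-c_j(J^S)|\le19\cdot4^j.
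\]
\end{lemma}

\begin{proof}
The matrix $J$ is the off-diagonal part of a real $M$ with $\|M\|\le1/2$. The
function $f(tM)$ is holomorphic on $|t|<1$, vanishes at zero, and has real part at
most $n/4$. By Carath\'eodory's inequality its coefficients have modulus at most
$n/2$. It differs from $f(tJ)$ by a linear term, and $c_1(J)=\frac12\tr J=0$.

Next, $J^{S\cup\{i\}}-J^S=e_ib^T+be_i^T$ with $|b|\le1$. For $|t|\le1/4$, the
segment from $tJ^S$ to $tJ^{S\cup\{i\}}$ lies in the ball of radius $1/4$. The
derivative of $f$ along it is $t\,b^T\Sigma e_i$, which has modulus at most $19$.
Now apply Cauchy's estimate on $|t|=1/4$.
\end{proof}

\section{Sample complexity of the Taylor coefficients}\label{sec:coeff}

\begin{proposition}\label{prop:coeff}
Let $S$ contain each vertex independently with probability $p$. For each $j\ge2$
there is a function $\hat c_j$ of $J_S$ such that, whenever $w(J)\le1$,
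\[
\E\hat c_j=c_j(J),\qquad \Var\hat c_j\le100\,n\,(1366/p)^j.
\]
\end{proposition}

\begin{proof}
Write $x_e=x_ax_b$ for a pair $e=\{a,b\}$, and let $\kappa$ denote joint cumulants
under the uniform measure on the cube. Then
\[
c_j(J)=\frac1{j!}\sum_{e_1,\dots,e_j}J_{e_1}\cdots J_{e_j}\,
\kappa(x_{e_1},\dots,x_{e_j}).
\]
Flipping one spin shows that the cumulant vanishes unless every vertex lies in an
even number of the pairs. So each nonzero term involves at most $j$ vertices. Let
$a_U$ be the sum of the terms with vertex set exactly $U$, and let
\[
G(\xi)=\sum_{|U|\le j}a_U\prod_{i\in U}\xi_i.
\]
Then $G(\one_T)=c_j(J^T)$ for every $T\subseteq[n]$. Define
$\hat c_j=G(\one_S/p)$. This depends only on $J_S$, and its mean is
$G(\one)=c_j(J)$.

Let $v(s)$ be the vector of mixed partial derivatives $v_U(s)=\partial_UG(s\one)$,
indexed by the sets $U$ with $1\le|U|\le j$. If the $\xi_i$ are independent with
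mean $s$ and variance $\sigma^2$, then expanding the multilinear polynomial $G$
around $s\one$ gives
\begin{equation}\label{eq:var}
\Var G(\xi)=\sum_U\sigma^{2|U|}v_U(s)^2.
\end{equation}

First take $\xi_i$ Bernoulli with mean $s\in[1/4,3/4]$, so that
$\sigma^2\ge3/16$. By the Efron--Stein inequality and Lemma~\ref{lem:taylor},
\[
(3/16)^j|v(s)|^2\le\Var G(\xi)\le\tfrac n4(19\cdot4^j)^2\le100\,n\,16^j.
\]
The function $s\mapsto\langle v(s),v(1)\rangle$ is a polynomial of degree at most
$j$. By the extremal property of the Chebyshev polynomial $T_j$, its value at
$s=1$ is at most $T_j(2)\le4^j$ times its maximum modulus on $[1/4,3/4]$. Hence
$|v(1)|^2\le100\,n\,(16^3/3)^j$.

Now take $\xi=\one_S/p$, which has $s=1$ and $\sigma^2\le1/p$. Then \eqref{eq:var}
gives $\Var\hat c_j\le p^{-j}|v(1)|^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tangent}}

We begin with the scalar inequality.

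\begin{lemma}\label{lem:scalar}
For $\lambda\ge1$ and $y,y'\in\R$,
\[
\log\cosh(\sqrt\lambda\,y')-\log\cosh y-(y'-y)\tanh y-\frac{(y'-y)^2}2
\le\Phi(\lambda)+\frac{\lambda-1}2\,y\tanh y.
\]
\end{lemma}

\begin{proof}
Write $\Lambda(m)=m^2/2+\Gamma(m^2)$. The power series $\Gamma$ has nonnegative
coefficients and $\Gamma(0)=\Gamma'(0)=0$. Also
\[
\Phi(\lambda)=\max_{0\le v\le1}\Big[\frac{\lambda-1}2v-\Gamma(v)\Big].
\]
Put $m=\tanh(\sqrt\lambda\,y')$, $m_0=\tanh y$, $v=m^2$ and $v_0=m_0^2$. We use
the identities $\log\cosh t=t\tanh t-\Lambda(\tanh t)$ and
$y=\Lambda'(m_0)=m_0+2m_0\Gamma'(v_0)$. With $d=\sqrt\lambda\,m-m_0$, the left
side of the lemma equals
\[
dy+d(y'-y)-\tfrac12(y'-y)^2-\Lambda(m)+\Lambda(m_0)
\le dy+\tfrac12d^2-\Lambda(m)+\Lambda(m_0).
\]
Subtract $\frac{\lambda-1}2ym_0$ and substitute the formula for $y$. The result is
\[
\frac{\lambda-1}2(v-v_0)-\Gamma(v)+\Gamma(v_0)
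+\Gamma'(v_0)\big[2\sqrt\lambda\,mm_0-(\lambda+1)v_0\big].
\]
Since $2\sqrt\lambda\,mm_0\le v+\lambda v_0$ and $\Gamma'\ge0$, this is at most
\[
\frac{\lambda-1}2(v-v_0)-\big[\Gamma(v)-\Gamma(v_0)-\Gamma'(v_0)(v-v_0)\big].
\]
The bracket is nonnegative, so the expression is at most zero if $v\le v_0$. If
$v>v_0$, the bracket is at least $\Gamma(v-v_0)$, because $\Gamma''$ is
increasing. In both cases the expression is at most $\Phi(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tangent}]
The lower bound is convexity of $t\mapsto\F(tJ)$. The quantity to be bounded is
unchanged by adding a diagonal matrix to $J$. We may therefore replace $J$ by
$A=B^2$, with $B$ real symmetric and $\|B\|\le1$. For $t>0$ let
\[
V_t(z)=\frac{|z|^2}2-\sum_i\log\cosh\big(\sqrt t\,(Bz)_i\big),
\qquad\text{so that}\qquad
\int e^{-V_t}=(2\pi)^{n/2}e^{f(tA)}.
\]
Write $V=V_1$, and let $\nu$ be the probability measure proportional to $e^{-V}$. Put
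\[
W(z)=n\Phi(\lambda)+\frac{\lambda-1}2\sum_i(Bz)_i\tanh(Bz)_i.
\]
Differentiating under the integral gives
$\E_\nu W=n\Phi(\lambda)+(\lambda-1)\frac d{dt}f(tA)|_{t=1}$. So we must show that
\begin{equation}\label{eq:goal}
\log\int e^{-V_\lambda}\le\log\int e^{-V}+\E_\nu W.
\end{equation}

Sum Lemma~\ref{lem:scalar} over the coordinates of $y=Bz$ and $y'=Bz'$. Since
$|y'-y|\le|z'-z|$, we obtain
\[
V(z)+\nabla V(z)\cdot(z'-z)\le V_\lambda(z')+W(z).
\]
As $\nabla^2V\preceq I$, it follows for $0<\theta<1$ that
\[
V\big((1-\theta)z+\theta z'\big)\le
\big[(1-\theta)V(z)+\theta W(z)+\theta^2|z|^2\big]
+\theta\big[V_\lambda(z')+\theta|z'|^2\big].
\]
The Pr\'ekopa--Leindler inequality says that nonnegative functions with
$u((1-\theta)z+\theta z')\ge u_0(z)^{1-\theta}u_1(z')^\theta$ for all $z,z'$
satisfy $\int u\ge(\int u_0)^{1-\theta}(\int u_1)^\theta$. Applying it, and then
Jensen's inequality,
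\begin{align*}
\log\int e^{-V}
&\ge(1-\theta)\log\int e^{-V-(\theta W+\theta^2|z|^2)/(1-\theta)}
+\theta\log\int e^{-V_\lambda-\theta|z|^2}\\
&\ge(1-\theta)\log\int e^{-V}-\theta\,\E_\nu W-\theta^2\,\E_\nu|z|^2
+\theta\log\int e^{-V_\lambda-\theta|z|^2}.
\end{align*}
Rearranging, dividing by $\theta$ and letting $\theta\downarrow0$ gives \eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $c_j=c_j(J/\gamma)$ and $b_j=\rho^j+j(\gamma-\rho)\rho^{j-1}$. Note that
$0\le b_j\le j\gamma\rho^{j-1}$. The tangent line to $t\mapsto f(tJ/\gamma)$ at
$t=\rho$ takes the value $\sum_{j\ge2}b_jc_j$ at $t=\gamma$. By
Theorem~\ref{thm:tangent}, applied to $\rho J/\gamma$ with $\lambda=\gamma/\rho$,
\begin{equation}\label{eq:e1}
\Big|f(J)-\sum_{j\ge2}b_jc_j-\frac n2\Phi(\gamma/\rho)\Big|\le\frac n2\Phi(\gamma/\rho).
\end{equation}
Let $S$ contain each vertex independently with probability $p=q/(2n)$. Apply
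Proposition~\ref{prop:coeff} to $J/\gamma$, and define
\[
\hat\F=n\log2+\frac n2\Phi(\gamma/\rho)+\sum_{j=2}^kb_j\hat c_j.
\]
By Lemma~\ref{lem:taylor}, the omitted terms contribute at most
\begin{equation}\label{eq:e2}
\frac{\gamma n}2\sum_{j>k}j\rho^{j-1}\le\frac{\gamma nk\rho^k}{(1-\rho)^2}.
\end{equation}
With $r=1366/p$, the sampling error is at most
\begin{equation}\label{eq:e3}
\sum_{j=2}^kb_j\,\E|\hat c_j-c_j|\le10\gamma\sqrt n\sum_{j=2}^kjr^{j/2}
\le10\gamma\sqrt n\,(4r)^{k/2}\le10\gamma\sqrt n\Big(\frac{11000\,n}q\Big)^{k/2}.
\end{equation}

It remains to produce $S$ from $Q$. Draw $|S|$ from the binomial distribution. If
$|S|\le q$, let $S$ be a uniform subset of $Q$ of that size. Otherwise output
$n\log2$, which errs by at most $\gamma n/2$ by \eqref{eq:lip}. The second case has
probability at most $2/q$ by Chebyshev's inequality, so it adds at most
$\gamma n/q$ to the expected error. Adding this to \eqref{eq:e1}--\eqref{eq:e3}
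and dividing by $n$ proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Theorems~\ref{thm:lower} and~\ref{thm:hidden} are proved in the appendices.

\begin{proof}
Suppose that the first two terms in Theorem~\ref{thm:upper} sum to less than
$\epsilon$. The third term tends to zero for $q=\lfloor n^{1-1/(k+1)}\rfloor$, so
$c\ge1/(k+1)$ for large $n$. In the other direction, if the bound in
Theorem~\ref{thm:lower} exceeds $\epsilon$, then $c\le1/k$ for large $n$.

For $\gamma<1$, take $\rho=\gamma$. The first term vanishes, and the second is
below $\epsilon$ for some $k=(1+o(1))\log(1/\epsilon)/\log(1/\gamma)$. Also
$\gamma^{2k}/(101k^3)>\epsilon$ for some
$k=(\frac12-o(1))\log(1/\epsilon)/\log(1/\gamma)$.

For $\gamma=1$, take $\rho=1-5\log k/k$. Since
$\Phi(\lambda)\le\frac34(\lambda-1)^2$, the first two terms are
$O(k^{-2}\log^2k)$. This is below $\epsilon$ for some
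$k=O(\epsilon^{-1/2}\log(1/\epsilon))$. Also $1/(340k^2)>\epsilon$ for
$k=\lfloor\epsilon^{-1/2}/19\rfloor$.

For $\gamma>1$ and $\epsilon>\Phi(\gamma)/2$, take $\rho$ close to one and then
$k$ large. For $\epsilon<\Phi(\gamma)/2$, apply Theorem~\ref{thm:hidden}.
\end{proof}

\appendix

\section{Appendix: Lower bound above the threshold}

Both lower bounds use the following form of Le Cam's method.

\begin{lemma}\label{lem:lecam}
For $b\in\{0,1\}$, consider a random model $J$ of width at most $\gamma$ and a
number $\phi_b$ with $\E_b|f(J)/n-\phi_b|\le\eta$. If the two laws of $(Q,J_Q)$ are
within total variation distance $\tau$, then
$R_n(\gamma,q)\ge\frac12(1-\tau)|\phi_1-\phi_0|-\eta$.
\end{lemma}

\begin{proof}
Couple the two experiments so that $T=\hat\F/n-\log2$ takes the same value in both
with probability at least $1-\tau$. Then
$\E_0|T-\phi_0|+\E_1|T-\phi_1|\ge(1-\tau)|\phi_1-\phi_0|$.
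\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Fix $1<\beta<\gamma$ and a small $\delta\in(0,1/2)$, and put
$\theta=\beta/(\delta\sqrt n)$. Draw $\sigma$ uniformly from $\{\pm1\}^n$. Given
$\sigma$, let the $Y_{ij}$, $i<j$, be independent signs with means
$b\theta\sigma_i\sigma_j$, and set $J_{ij}=\delta Y_{ij}/\sqrt n$. Then
\[
J=\frac{b\beta}n(\sigma\sigma^T-I)+W,
\]
where, given $\sigma$, the entries of $W$ above the diagonal are independent,
centered and bounded by $2\delta/\sqrt n$. So $\|W\|\le C_0\delta$ with probability
$1-o(1)$, for an absolute constant $C_0$ \cite[Section~4.4]{Ver}. On this event
$w(J)\le\beta+2C_0\delta$, which is at most $\gamma$ for small $\delta$. By
\eqref{eq:lip} we also have $|f(J)/n-b\Phi(\beta)|\le C_0\delta/2+o(1)$.

For fixed $Q$, the second moment of the likelihood ratio of $J_Q$ under $b=0$ is
\[
\E\prod_{1\le i<j\le q}(1+\theta^2s_is_j)
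\le\E\,e^{\theta^2(\sum_is_i)^2/2}=\E\cosh^q(\theta g)\le(1-\theta^2q)^{-1/2}.
\]
Here the $s_i$ are independent uniform signs and $g$ is a standard Gaussian. If
$q\le\delta^4n/\beta^2$, this is at most $1+\delta^2$, so the total variation
distance is at most $\delta$. Conditioning on $\|W\|\le C_0\delta$ changes it by
$o(1)$. Lemma~\ref{lem:lecam} gives
\[
\liminf_nR_n(\gamma,q)\ge\tfrac12(1-\delta)\Phi(\beta)-C_0\delta/2.
\]
Take $\beta$ close to $\gamma$ and then $\delta$ small.
\end{proof}

\section{Appendix: Sample complexity lower bound up to the threshold}

Fix $0<\gamma\le1$ and $k\ge2$. For a rational $\alpha\in(0,1)$, write
$\bar\alpha=1-\alpha$. Let $\ell$ be a large integer such that
$m_\alpha:=\alpha\bar\alpha\ell^2$ and $\alpha m_\alpha$ are integers.

\begin{defn}
A \emph{cluster of type $\alpha$} is the off-diagonal part $J^{(\alpha)}$ of
$\gamma\Pi$, where $\Pi$ is the orthogonal projection onto a uniformly random
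subspace of $\R^{m_\alpha}$ of dimension $\alpha m_\alpha$.
\end{defn}

Every disjoint union of clusters has width at most $\gamma$.

\subsection{The free energy of a cluster}

\begin{lemma}\label{lem:cluster}
As $\ell\to\infty$, the variable $f(J^{(\alpha)})/m_\alpha$ converges in $L^1$ to
\[
\varphi(\alpha):=\int_0^\gamma\frac{t-1+\sqrt{(1-t)^2+4\alpha t}}{4t}\,dt-\frac{\gamma\alpha}2.
\]
\end{lemma}

\begin{proof}
Bhattacharya and Sen \cite{BS} proved that, for all sufficiently small $t>0$,
$f(t\Pi)/m_\alpha$ converges in probability to $\frac12\int_0^t\mathcal R(s)\,ds$.
Here $\mathcal R$ is the $R$-transform of the spectral measure
$\bar\alpha\delta_0+\alpha\delta_1$, namely
\[
\mathcal R(s)=\frac{s-1+\sqrt{(1-s)^2+4\alpha s}}{2s}.
\]
The radicand has both roots on the unit circle, so $\mathcal R$ is holomorphic in
the unit disc. By Lemma~\ref{lem:taylor}, the functions
$t\mapsto f(t\Pi)/m_\alpha$ extend holomorphically to this disc, with Taylor
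coefficients bounded by $1/2$. Every subsequence has a further subsequence that
converges almost surely at all small rational $t>0$. Vitali's theorem thus extends
the convergence in probability to all $0\le t<1$, and \eqref{eq:lip} extends it to
$t=1$. The variables are bounded, so they converge in $L^1$. Removing the diagonal
of $\gamma\Pi$ subtracts $\gamma\alpha/2$.
\end{proof}

Let $\Delta$ be the distance, in the supremum norm on $[0,1]$, from $\varphi$ to
the polynomials of degree at most $2k-2$.

\begin{lemma}\label{lem:approx}
$\Delta\ge\max\{\gamma^{2k}/(101k^3),\ \gamma^{3k}/(340k^2)\}$.
\end{lemma}

\begin{proof}
Substitute $\alpha=\sin^2(\theta/2)$, so that the square root becomes
$|1-te^{\mathrm i\theta}|$. Write $\sqrt{1-z}=1-\sum_{i\ge1}a_iz^i$, where all
$a_i>0$. For $j\ge1$ and $0\le t\le1$, the $j$th Fourier coefficient of
$|1-te^{\mathrm i\theta}|$ is
\[
t^j\Big(-a_j+\sum_{i\ge1}a_ia_{i+j}t^{2i}\Big)\le-\frac{t^j}{\pi(j^2-1/4)}.
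\]
Indeed, the bracket increases with $t$, and at $t=1$ it is the $j$th coefficient
of $2|\sin(\theta/2)|$. Integrating in $t$, we see that for $j\ge2$ the $j$th
Fourier coefficient of $\varphi(\sin^2(\theta/2))$ is at most
$-\gamma^j/(4\pi j^3)$.

For an integer $h\ge1$, put $j_0=2k-2+h$ and
\[
\chi(\theta)=\sum_{|i|<h}\Big(1-\frac{|i|}h\Big)\cos\big((j_0+i)\theta\big).
\]
This is $\cos(j_0\theta)$ times a Fej\'er kernel, so
$\frac1{2\pi}\int_0^{2\pi}|\chi|\le1$. All its frequencies exceed $2k-2$, so it is
orthogonal to every polynomial in $\alpha$ of degree at most $2k-2$. Therefore
\[
\Delta\ge\sum_{|i|<h}\Big(1-\frac{|i|}h\Big)\frac{\gamma^{j_0+i}}{4\pi(j_0+i)^3}
\ge\frac{h\gamma^{j_0}}{4\pi j_0^3},
\]
by convexity of $j\mapsto\gamma^j/j^3$. Take $h=1$ and $h=k$.
\end{proof}

\subsection{What a few vertices see}

Let $\mu_{u,\alpha}$ be the law of the submatrix of $J^{(\alpha)}$ on $u$ given vertices.

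\begin{lemma}\label{lem:expand}
Fix positive integers $u$ and $L$. There are finitely many polynomials $g_{u,i}$
in $1/\alpha$ and $1/\bar\alpha$, and finite signed measures $\nu_{u,i,\ell}$ not
depending on $\alpha$, such that for each fixed $\alpha$,
\[
\Big\|\mu_{u,\alpha}-\sum_ig_{u,i}(\alpha)\,\nu_{u,i,\ell}\Big\|_{TV}=O(\ell^{-L}).
\]
\end{lemma}

\begin{proof}
For large $\ell$, a $u\times u$ principal submatrix $X$ of $\Pi$ has the
multivariate beta distribution \cite[Section~3.3]{Mui}. Its density on
$0\prec X\prec I$ is proportional to
\[
\det(X)^{(\alpha m_\alpha-u-1)/2}\det(I-X)^{(\bar\alpha m_\alpha-u-1)/2}.
\]
Write $X=\alpha I+Y/\ell$, and let $\omega(Y)$ be this density scaled so that
$\omega(0)=1$. When we expand the logarithms, the terms of order $\ell$ cancel and
we get
\[
\log\omega(Y)=-\frac14\tr Y^2+\sum_{j\ge1}\ell^{-j}\big(s_j\tr Y^{j+2}+t_j\tr Y^j\big),
\]
where
\[
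s_j=\frac{(-1)^{j+1}\bar\alpha\alpha^{-j}-\alpha\bar\alpha^{-j}}{2(j+2)},\qquad
t_j=\frac{u+1}{2j}\big((-\alpha)^{-j}+\bar\alpha^{-j}\big).
\]
The leading term does not depend on $\alpha$, which is the reason for our choice
of $m_\alpha$. Both $s_j$ and $t_j$ are polynomials in $1/\alpha$ and
$1/\bar\alpha$.

On the ball $\|Y\|_F\le\ell^{1/10}$, the sum over $j$ is uniformly $o(1)$. So on
this ball Taylor's theorem gives
\[
\omega(Y)=e^{-\tr Y^2/4}\Big(1+\sum_{j=1}^{L-1}\ell^{-j}p_j
+O\big(\ell^{-L}(1+\|Y\|_F)^{3L}\big)\Big),
\]
where the $p_j$ are polynomials in $1/\alpha$, $1/\bar\alpha$ and the entries of
$Y$. On the boundary of the ball, $\log\omega\le-\ell^{1/5}/5$. As $\omega$ is
log-concave, $\omega(Y)\le\exp(-\ell^{1/10}\|Y\|_F/5)$ outside the ball. Hence the
expansion holds in $L^1$ on the whole space, with error $O(\ell^{-L})$.

Integrating gives an expansion of $\int\omega$ whose leading term is a positive
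constant independent of $\alpha$. So the probability density $\omega/\int\omega$
also has an expansion whose coefficients are polynomials in $1/\alpha$ and
$1/\bar\alpha$. Finally, $\mu_{u,\alpha}$ is the law of the off-diagonal part of
$\gamma Y/\ell$, and this map does not depend on $\alpha$.
\end{proof}

Let $\cV_D$ be the real span of the functions $1,\alpha,\dots,\alpha^{2k-2}$ and
$\alpha^{-j},\bar\alpha^{-j}$ for $1\le j\le D$. The next lemma shows that
matching the negative powers costs nothing.

\begin{lemma}\label{lem:match}
For every $D$ and $0<\Delta'<\Delta$, there are nonempty finite multisets
$\cA_0,\cA_1$ of rationals in $(0,1)$ such that
\begin{equation}\label{eq:match}
\sum_{\alpha\in\cA_0}\alpha\bar\alpha\,g(\alpha)=\sum_{\alpha\in\cA_1}\alpha\bar\alpha\,g(\alpha)
\qquad\text{for all }g\in\cV_D,
\end{equation}
and the averages
$\phi_b=\sum_{\cA_b}\alpha\bar\alpha\,\varphi(\alpha)\big/\sum_{\cA_b}\alpha\bar\alpha$
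satisfy $\phi_1-\phi_0>2\Delta'$.
\end{lemma}

\begin{proof}
We claim that on some finite set $T$ of rationals in $(0,1)$, the uniform distance
from $\varphi$ to $\cV_D$ exceeds $\Delta'$. If not, enumerate these rationals and
choose $g_j\in\cV_D$ within $\Delta'$ of $\varphi$ at the first $j$ of them. The
values at sufficiently many points determine an element of $\cV_D$, so the $g_j$
are bounded in this finite-dimensional space. A limit point $g$ is within
$\Delta'$ of $\varphi$ on all of $(0,1)$. Being bounded, $g$ has no pole at $0$ or
$1$. It is therefore a polynomial of degree at most $2k-2$, contradicting
$\Delta'<\Delta$.

By linear programming duality there is $\sigma\in\R^T$, orthogonal to $\cV_D$,
with $\langle\sigma,\varphi\rangle>\Delta'\|\sigma\|_1$. The orthogonality
conditions have rational coefficients, so we may take $\sigma$ rational. Scale it
so that every $\sigma_\alpha/(\alpha\bar\alpha)$ is an integer. Put $\alpha$ in
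$\cA_1$ if $\sigma_\alpha>0$ and in $\cA_0$ if $\sigma_\alpha<0$, with
multiplicity $|\sigma_\alpha|/(\alpha\bar\alpha)$. This gives \eqref{eq:match}.
Since $1\in\cV_D$, the positive and negative parts of $\sigma$ have equal mass, and
so $\phi_1-\phi_0=2\langle\sigma,\varphi\rangle/\|\sigma\|_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $L=8k^2$, and take the expansions of Lemma~\ref{lem:expand} for all $u\le k$.
Let $D_0$ bound the orders of the poles of the $g_{u,i}$. Apply
Lemma~\ref{lem:match} with $D=kD_0+1$ and any $\Delta'<\Delta$. None of these
choices depends on $n$. Now choose $\ell\asymp n^{1/(4k^2)}$ so that the clusters
of all types in $\cA_0\cup\cA_1$ are defined.

A \emph{$b$-block} is a disjoint union of independent clusters, one for each
element of $\cA_b$, with its vertices permuted uniformly at random. By
\eqref{eq:match} with $g=1$, both kinds of block have the same size
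$N=O(\ell^2)$. Under hypothesis $b$, let $J$ consist of $\lfloor n/N\rfloor$
independent $b$-blocks on fixed vertex sets, and fewer than $N$ isolated vertices.
Then $w(J)\le\gamma$, and Lemma~\ref{lem:cluster} gives
$\E_b|f(J)/n-\phi_b|\to0$.

We next compare the two kinds of block on $k$ given vertices. Condition on the
partition $\pi$ of these vertices into clusters, and on which clusters they are.
Writing $(m)_u$ for the falling factorial, the law of the submatrix is
\[
\frac1{(N)_k}\sum_\pi\ \sum_{\iota:\pi\hookrightarrow\cA_b}\
\bigotimes_{U\in\pi}(m_{\iota(U)})_{|U|}\ \mu_{|U|,\iota(U)}.
\]
Here $\iota$ ranges over injections, with repeated elements of $\cA_b$ regarded as
distinct, and entries between different parts of $\pi$ are zero. This is a convex
combination of product measures. Replacing each $\mu_{u,\alpha}$ by its expansion
therefore changes it by $O(\ell^{-L})$ in total variation.

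After this replacement, the law depends on $b$ only through sums of the form
\[
\sum_{\iota:\pi\hookrightarrow\cA_b}\prod_{U\in\pi}h_U(\iota(U)),
\qquad h_U(\alpha)=(\alpha\bar\alpha\ell^2)_{|U|}\ g_{|U|,i_U}(\alpha).
\]
By inclusion--exclusion, such a sum is a fixed polynomial in the quantities
$\sum_{\alpha\in\cA_b}\prod_{U\in\pi'}h_U(\alpha)$, for nonempty
$\pi'\subseteq\pi$. Each product $\prod_{U\in\pi'}h_U$ is a rational function that
is $O(|\alpha|^{2k})$ at infinity. Its only finite poles are at $0$ and $1$, and
they have order at most $kD_0$. By partial fractions it lies in
$\alpha\bar\alpha\cV_D$. So by \eqref{eq:match} these quantities do not depend on
$b$. We conclude that on any set of at most $k$ vertices, the two kinds of block
are within total variation distance $O(\ell^{-L})$.

Since $q\le n^{1-1/k}$, the probability that $Q$ contains more than $k$ vertices
of some block is at most
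\[
\frac nN\binom N{k+1}\Big(\frac qn\Big)^{k+1}\le N^kn^{-1/k}=O(n^{-1/(2k)}).
\]
For every other $Q$, the blocks being independent, the two laws of $J_Q$ are within
distance $O(n\ell^{-L})=O(1/n)$. Lemma~\ref{lem:lecam} now gives
$\liminf_nR_n(\gamma,q)\ge\Delta'$. Let $\Delta'\uparrow\Delta$ and apply
Lemma~\ref{lem:approx}.
\end{proof}

\begin{remark}
This construction uses the freedom to choose a non-constant diagonal in the
definition of width. Consider instead the smaller class with
$\lambda_{\max}(J)-\lambda_{\min}(J)\le\gamma$. Theorems~\ref{thm:upper}
and~\ref{thm:hidden} hold for it with the same proofs. For fixed $\gamma<1$, its
sample complexity is still $n^{1-\Theta(1/\log(1/\epsilon))}$. To see this, let
$k\ge3$, and take disjoint $k$-cycles with couplings $\pm\gamma/4$. Choose the
signs uniformly, subject to their product around each cycle being $(-1)^b$. Each
cycle has partition function $2^k(\cosh^k\frac\gamma4+(-1)^b\sinh^k\frac\gamma4)$.
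A sample of size at most $n^{1-1/k}$ contains a whole cycle with probability at
most $1/k$, and otherwise it sees independent uniform signs. By
Lemma~\ref{lem:lecam}, the error per vertex is at least
$\tanh^k(\gamma/4)/(2k)$ for large $n$. We do not know whether the power
$\sqrt\epsilon$ at $\gamma=1$ persists for this smaller class.
\end{remark}

\end{document}
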